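# The Exact Tolerance of Compressed Diffusion to Quantizer Bias over Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adapt-compress-then-combine (ACTC) strategy learns from compressed innovations over any strongly connected directed network. Its known guarantees allow compression errors of arbitrary relative variance, but no bias. This work determines how much bias the strategy tolerates. We associate with the combination matrix $A$ a computable number $r(A)$ that measures its distance from reversibility. ACTC can be tuned to withstand all compression operators of relative bias $\varepsilon$ if $\varepsilon^2+r(A)^2<1$, and no tuning does so if $\varepsilon^2+r(A)^2>1$. Over all choices of weights on a given graph, the infimum of the tolerance is exactly $\sin(\pi/c)$, where $c$ is the length of the longest directed cycle. We then show that *nearest-neighbor* quantizers, including top-$k$ and scaled sign, escape this limit: they are stable on every network at every relative distortion below one. Finally, local averaging of the stochastic gradients yields a mean-square deviation of the order of the step-size in all these stable cases. Only the aggregate cost is assumed strongly convex.

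## I. Introduction

Agents that learn cooperatively must exchange long vectors many times, and in practice they must compress them. The ACTC diffusion strategy of Carpentiero, Matta and Sayed [1] does so economically. Each agent has a single state, which its neighbors replicate, and it moves this state by a fraction $\zeta$ of a compressed innovation. It is proved in [1] that the strategy is mean-square stable on every strongly connected directed network, however coarse the compression, provided that $\zeta$ lies below a threshold computed from the Jordan form of the combination matrix.

That result requires exactly unbiased compression, which excludes every nontrivial deterministic quantizer. For a single agent, a relative error below one leaves a descent direction a descent direction. We ask what replaces the number one in a network.

### A. Bias in Distributed Quantization

The analyses of ACTC [1], [2] and of the earlier difference-compression method [3] assume unbiased operators. Bias can make distributed gradient descent diverge [4], and it leaves an error floor in stochastic gradient descent [5].

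The usual remedy is to change the algorithm, so that each agent also keeps an uncompressed state or a residual [6]–[10]. Such methods accommodate arbitrary contractive operators, also over directed graphs [8]. We do not seek to improve their rates. Our purpose is to find exactly when the additional memory can be dispensed with.

Related instabilities are known in multi-agent control. A common rotation of the control inputs destabilizes cyclic pursuit of $N$ agents at the angle $\pi/N$ [11], and general consensus at an angle set by the Laplacian eigenvalues [12]. The essential phase of the Laplacian gives sufficient conditions for heterogeneous linear agents [13], [14]. Scalar nonlinear actuators are treated in [15]. These works are the closest to ours. To our knowledge, an exact margin for nonlinear vector operators was not known, even without the learning step.

Several of our tools are classical. The longest cycle confines the eigenvalues of a nonnegative matrix to a sector [16], and cycle decompositions give sector conditions for Markov chains [17]. We also use a property of polar factors from [18], a duality argument modeled on the necessity of scaled small-gain conditions [19], a multiplier of Zames–Falb type [20], and the use of momentum against biased compression [21]. We prove the versions that we need.

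### B. Main Contributions

*— Exact tolerance of a network.* Theorem 1 shows that the bias tolerance of ACTC is $\sqrt{1-r(A)^2}$ for every left-stochastic matrix $A$ on a strongly connected graph. The tolerance equals one precisely for reversible matrices, and it is not determined by the Jordan form.

*— Exact tolerance of a graph.* Theorem 2 shows that $\sin(\pi/c)$ is the largest tolerance guaranteed by the graph alone. Below this level, a valid $\zeta$ is given explicitly in terms of $c$ and the compression parameters.

*— Nearest-neighbor quantizers.* Theorem 3 shows that the limit disappears when each quantizer returns a closest codeword. The range of $\zeta$ depends on the quantizers only through their relative distortion, and not on the dimension.

*— Learning accuracy.* Under gradient noise, bias creates an error floor. Theorem 4 removes the floor without additional communication.

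**Notation.** The Euclidean norm and inner product of an agent's vectors are $|x|$ and $x\cdot y$. A *network variable* $x$ is an $N\times M$ matrix whose $k$-th row is $x_k^\top$. For a diagonal matrix $D\ge0$ we write $\langle x,y\rangle_D=\operatorname{tr}(x^{\mathsf H}Dy)$, and $\|\cdot\|_D$ denotes the associated seminorm or induced operator norm. The subscript is omitted for $D=\Pi=\operatorname{diag}(\pi)$, where $\pi$ is the Perron vector defined below. We set $\bar x=\sum_k\pi_kx_k$ and $\check x=x-\mathbb 1\bar x^\top$, so that $\langle x,y\rangle=\bar x\cdot\bar y+\langle\check x,y\rangle$ for real $x,y$. The imaginary unit is $\jmath$.

## II. Background

There are $N\ge2$ agents. Agent $k$ has a cost $J_k:\mathbb R^M\to\mathbb R$ and assigns weight $a_{\ell k}$ to agent $\ell$.

**Assumption 1 (Network).** The matrix $A=[a_{\ell k}]$ is left-stochastic and its graph is strongly connected. □

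Let $\pi$ be the positive vector with $A\pi=\pi$ and $\mathbb 1^\top\pi=1$. Let $c\ge2$ be the length of the longest simple directed cycle of the graph, and put
$$P=A^\top,\qquad L=I-P .$$
Jensen's inequality gives $\|P\|\le1$, hence $\|L\|\le2$. By connectivity, there is a largest $\gamma\in(0,2]$ such that, for all complex $x$,
$$\operatorname{Re}\langle x,Lx\rangle=\tfrac12\sum_{k,\ell}\pi_ka_{\ell k}|x_k-x_\ell|^2\ge\gamma\|\check x\|^2. \tag{1}$$
In particular, $L$ is invertible on the subspace $\{\bar x=0\}$. The matrix $A$ is called *reversible* if $\pi_ka_{\ell k}=\pi_\ell a_{k\ell}$ for all $k,\ell$.

**Assumption 2 (Costs).** Each gradient $\nabla J_k$ is $\eta$-Lipschitz, and $J=\sum_k\pi_kJ_k$ is $\nu$-strongly convex, with minimizer $w^\star$. □

The individual costs may be non-convex. We use a common step-size $\mu\in(0,1]$, since the agent-dependent factors of [1] can be absorbed into the costs.

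**Assumption 3 (Gradient noise).** At time $i$, agent $k$ observes $g_{k,i}=\nabla J_k(w_{k,i-1})+s_{k,i}$. Given the past, $s_{k,i}$ has zero mean and second moment at most $\beta^2|w_{k,i-1}-w^\star|^2+\sigma^2$. □

## III. ACTC with Biased Compression

Let $\zeta\in(0,1]$, let $q_0$ have finite second moment, and let $w_0=Pq_0$. The ACTC recursion [1] is
$$\begin{cases}
\delta_{k,i}=w_{k,i-1}-\mu\,g_{k,i}-q_{k,i-1}&\text{[Adapt]}\\[2pt]
q_{k,i}=q_{k,i-1}+\zeta\,u_{k,i},\quad u_{k,i}=Q_k(\delta_{k,i})&\text{[Compress]}\\[2pt]
w_{k,i}=\sum_\ell a_{\ell k}\,q_{\ell,i}&\text{[Combine]}
\end{cases}\tag{2}$$
Only $u_{k,i}$ is transmitted.

### A. Compression Operators

We use the bias–variance class of [22].

**Assumption 4 (Compression).** Given the past and the current gradients, the law of $u_{k,i}$ depends only on $k$ and $\delta_{k,i}$. For some $\varepsilon\in[0,1)$ and $\omega\ge0$, and for all $x$,
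$$|\mathbb E\,Q_k(x)-x|\le\varepsilon|x|,\qquad \mathbb E|Q_k(x)-\mathbb E\,Q_k(x)|^2\le\omega|x|^2. \tag{3}$$
□

The setting of [1] is $\varepsilon=0$, and deterministic operators have $\omega=0$. Independence across agents is not needed. From (3),
$$\mathbb E|Q_k(x)|^2\le\big((1+\varepsilon)^2+\omega\big)|x|^2. \tag{4}$$

### B. The Notion of Stability

**Definition 1.** For given $A$ and $\zeta$, ACTC is *stable* over a class of operators if the following holds in every dimension $M$. For all costs satisfying Assumption 2, there are $\mu_0,\beta_0,C>0$ such that
$$\limsup_{i\to\infty}\mathbb E|w_{k,i}-w^\star|^2\le C(\sigma^2+\mu^2) \tag{5}$$
for all $\mu\le\mu_0$ and $\beta\le\beta_0$, all agents, all initial states, and all operators in the class. The *bias tolerance* $\varepsilon^\star(A)$ is the supremum of those $\varepsilon$ for which some $\zeta$ makes ACTC stable over the class (3). □

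Once $\varepsilon>0$, the floor in (5) and a restriction on $\beta$ are unavoidable on any network. To see this, take $M=1$, $J_k(w)=w^2/2$ and $Q_k(x)=x+\varepsilon|x|$. Give all agents the same positive initial state and the same noise $\pm\sqrt{\beta^2w^2+\sigma^2}$, with equiprobable signs. The agents then coincide, and their mean $m_i$ satisfies
$$m_i\ge(1-\zeta\mu)m_{i-1}+\zeta\mu\varepsilon\sqrt{\beta^2m_{i-1}^2+\sigma^2}.$$
Thus $\liminf m_i\ge\varepsilon\sigma$, and $m_i$ diverges if $\varepsilon\beta>1$. Section VI removes both effects.

From now on, $C$ denotes a constant that may change from line to line. It may depend on $A$, the costs, $\varepsilon$, $\omega$ and $\zeta$. It never depends on $\mu$, time, the initial state, or the particular operators.

## IV. Network Error Dynamics

Let $G(w)$ be the network variable with rows $\nabla J_k(w_k)^\top$, and let $\widetilde w_i=w_i-\mathbb 1(w^\star)^\top$. We track an idealized innovation and the scaled excess cost of the centroid:
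$$d_i=-Lq_i-\mu\,G(\mathbb 1\bar q_i^\top),\qquad f_i=\mu\big(J(\bar q_i)-J(w^\star)\big).$$

**Lemma 1 (Reduced dynamics).** Along every trajectory of (2),
$$\delta_i=d_{i-1}+y_i,\qquad \|y_i\|\le C\mu\big(\|s_i\|+\|d_{i-1}\|+\mu\big), \tag{6}$$
$$d_i=d_{i-1}-\zeta Lu_i+\xi_i,\qquad\|\xi_i\|\le C\mu\|u_i\|, \tag{7}$$
$$f_i\le f_{i-1}-\zeta\,\bar d_{i-1}\cdot\bar u_i+C\mu\|u_i\|^2, \tag{8}$$
$$\mu f_i\le C\|d_i\|^2,\qquad\|\widetilde w_i\|^2\le C\big(f_i/\mu+\|d_i\|^2+\mu^2\big). \tag{9}$$

*Proof:* See Appendix A. ∎

Both of our stability proofs pass through one inequality.

**Lemma 2 (Energy criterion).** Suppose that, for all sufficiently small $\mu$ and all $0\le m<n$, uniformly over a class of operators satisfying (3),
$$\mathbb E f_n+\sum_{i=m+1}^n\mathbb E\|\delta_i\|^2\le C\Big(\mathbb E f_m+\mathbb E\|d_m\|^2+\sum_{i=m+1}^n\mathbb E\|y_i\|^2\Big). \tag{10}$$
Then ACTC is stable over that class, and the transient decays as $e^{-\mu i/C}$.

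*Proof:* See Appendix B. ∎

## V. Mean-Square Stability

**Definition 2 (Irreversibility).** A pair of real $N\times N$ matrices $(D,S)$ is *$\varrho$-admissible* if $D$ is diagonal and positive definite, $DS$ is symmetric, and
$$\|(L-S)x\|_D\le\varrho\,\|Lx\|_D\quad\text{for all }x\in\mathbb R^N. \tag{11}$$
The *irreversibility* $r(A)$ is the infimum of the $\varrho\ge0$ for which such a pair exists. □

Inequality (11) extends columnwise to real or complex network variables. With $Y=DS$, a Schur complement turns it into the linear matrix inequality
$$\begin{bmatrix}\varrho^2L^\top DL&(DL-Y)^\top\\ DL-Y&D\end{bmatrix}\ge0 .$$
Hence $r(A)$ can be computed by bisection and semidefinite programming.

**Lemma 3 (Properties of $r(A)$).**

(a) Every nonzero eigenvalue $\lambda$ of $L$ satisfies $|\operatorname{Im}\lambda|\le r(A)|\lambda|$.

(b) If $|\arg\langle v,Lv\rangle|\le\varphi<\pi/2$ for all nonconstant $v\in\mathbb C^N$, then there is a $(\sin\varphi)$-admissible pair $(\Pi,S)$ with $\|S\|\le2\cos\varphi$.

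(c) The hypothesis of (b) holds with $\varphi=\pi/2-\pi/c$.

(d) $r(A)=0$ if and only if $A$ is reversible.

*Proof:* See Appendix C. ∎

**Theorem 1 (Tolerance of a network).**

(i) Let $\varepsilon^2+r(A)^2<1$, and let $(D,S)$ be $\varrho$-admissible with $\varepsilon^2+\varrho^2<1$. Then ACTC is stable over the class (3) whenever
$$\zeta<\frac{1-\varepsilon^2-\varrho^2}{\|S\|_D\,\big((1+\varepsilon)^2+\omega\big)}. \tag{12}$$

(ii) Let $\varepsilon^2+r(A)^2>1$, $M\ge2N$ and $J_k(w)=|w|^2/2$, with exact gradients. There is $\tau>0$ with the following property. For every $\zeta\in(0,1]$ and $\mu\in(0,\tau]$, there are an initial state and deterministic, time-invariant maps with $|Q_k(x)-x|\le\varepsilon|x|$ such that
$$\|w_i\|^2=(1+\zeta\tau)^i\|w_0\|^2>0\quad\text{for all }i .$$

Consequently, for every $\omega$,
$$\boxed{\ \varepsilon^\star(A)=\sqrt{1-r(A)^2}\ } \tag{13}$$

*Proof:* See Appendix D. ∎

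Left-stochastic weights can be chosen by each agent separately, so it is useful to know what the graph alone guarantees.

**Theorem 2 (Tolerance of a graph).** Let $\mathcal G$ be a strongly connected directed graph whose longest cycle has length $c$. Over the left-stochastic matrices whose graph is exactly $\mathcal G$,
$$\boxed{\ \inf_A\varepsilon^\star(A)=\sin\frac\pi c\ } \tag{14}$$

(i) If $\varepsilon<\sin(\pi/c)$, then ACTC is stable over the class (3), for every such $A$, whenever
$$\zeta<\frac{\sin^2(\pi/c)-\varepsilon^2}{2\sin(\pi/c)\,\big((1+\varepsilon)^2+\omega\big)}.$$

(ii) If $\sin(\pi/c)<\varepsilon<1$, there are such an $A$ and one linear map $Q$ on $\mathbb R^2$, with $|Q(x)-x|=\varepsilon|x|$, for which the following holds. With $Q_k=Q$, $J_k(w)=|w|^2/2$ and exact gradients, ACTC has exponentially divergent trajectories for all sufficiently small $\mu$ and all $\zeta\in(0,1]$.

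*Proof:* See Appendix E. ∎

### A. Insights from Theorems 1 and 2

*— Two angles.* The direction $-Sx$ is the steepest descent direction of the disagreement measure $\langle x,Sx\rangle_D$. The network update $-Lx$ deviates from it by an angle of at most $\arcsin\varrho$, and the bias adds at most $\arcsin\varepsilon$. The sum is below a right angle exactly when $\varepsilon^2+\varrho^2<1$. Part (ii) of Theorem 1 shows that this argument loses nothing.

*— Bias versus variance.* Variance enters the energy balance at order $\zeta^2$, so slowing down compensates for it, as observed in [1]. Bias enters at order $\zeta$, like the useful drift. Accordingly, replacing $A$ with $(1-t)I+tA$ for $t\in(0,1)$ leaves $r(A)$ unchanged.

### B. Nearest-Neighbor Quantizers

Call $Q_k$ a *nearest-neighbor quantizer of distortion $\varepsilon$* if, for some closed codebook $\mathcal C_k\subset\mathbb R^M$ and all $x$,
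$$Q_k(x)\in\arg\min_{v\in\mathcal C_k}|x-v|,\qquad|Q_k(x)-x|\le\varepsilon|x|. \tag{15}$$
Ties may be broken arbitrarily. One example keeps the $K$ entries of largest magnitude, and has $\varepsilon^2=1-K/M$. Another is the scaled sign quantizer, whose codebook consists of the multiples of the sign vectors, with $\varepsilon^2=1-1/M$. Such distortions can be far above the limit (14).

**Theorem 3 (No limit for nearest-neighbor quantizers).** For every $A$ satisfying Assumption 1 and every $\varepsilon<1$, ACTC is stable over the class (15) whenever
$$\boxed{\ \zeta\le\frac1{49}\left(\frac{\gamma(1-\varepsilon)^2}{136\,c}\right)^{2c}\ } \tag{16}$$

*Proof:* See Appendix F. ∎

A nearest-neighbor quantizer is a subgradient of a convex function, and therefore cannot rotate its input persistently. The difficulty in the proof is that the quantizer is discontinuous, so its output may jump at every step, however small $\zeta$ is. The bound (16) is very conservative and is not meant as a tuning rule.

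## VI. Steady-State Accuracy

To remove the floor in (5), let each agent replace $g_{k,i}$ in (2) with the local average
$$g^{\rm av}_{k,i}=(1-\theta)\,g^{\rm av}_{k,i-1}+\theta\,g_{k,i},\qquad g^{\rm av}_{k,0}=0,\qquad\theta=\Lambda\mu. \tag{17}$$
This requires one more local vector, which holds no record of the compression errors.

**Theorem 4 (Mean-square deviation of order $\mu$).** Assume the hypotheses of Theorem 1(i) or of Theorem 3, and let $\beta$ and $\sigma$ be arbitrary. For every sufficiently large fixed $\Lambda$, ACTC with (17) satisfies
$$\boxed{\ \limsup_{i\to\infty}\mathbb E|w_{k,i}-w^\star|^2=O(\mu)\quad\text{as }\mu\to0\ }$$
and the transient decays exponentially, at a rate at least proportional to $\mu$.

*Proof:* See Appendix G. ∎

## VII. Illustrative Examples

### A. Rings with Unequal Weights

On a ring of $N\ge3$ agents, let each agent give weights $a$ and $b$ to its two neighbors and the remainder to itself. Then $L$ is normal, with eigenvalues $(a+b)(1-\cos\vartheta)+\jmath(a-b)\sin\vartheta$ for $\vartheta\in(2\pi/N)\mathbb Z$. Parts (a) and (b) of Lemma 3 give matching bounds, and
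$$\varepsilon^\star(A)=\left[1+\Big(\frac{a-b}{a+b}\Big)^2\cot^2\frac\pi N\right]^{-1/2}.$$
For $N=100$, the tolerance is $1$ when $a=b$ and about $0.094$ when $a=2b$. All links are bidirectional in both cases.

### B. Equal Jordan Forms, Different Tolerances

Let $N=3$ and $P=\frac13\mathbb 1\mathbb 1^\top+t\,xy^\top$, where $x,y\perp\mathbb 1$, $y^\top x=1$, and $t>0$ is small. All these matrices are doubly stochastic, with simple eigenvalues $1,t,0$. By Lemma 3(d), the tolerance equals one if $y$ is parallel to $x$, and is strictly smaller otherwise.

### C. A Simple Operator That Diverges

Let $M=3$. The sender omits one uniformly chosen entry, and the receiver fills the gap with the cyclically preceding entry. Then $\mathbb E\,Q(x)=(2I+Z)x/3$, where $Z$ is the cyclic shift. The relative bias is $1/\sqrt3$, and two eigenvalues of the mean map are $e^{\pm\jmath\pi/6}/\sqrt3$.

Use this operator on the directed ring with $a=1/2$ and $b=0$. For $N\le5$, Theorem 2 gives stability for small $\zeta$, because $1/\sqrt3<\sin(\pi/5)$.

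For $N\ge7$, take $J_k(w)=|w|^2/2$. The mean of (2) obeys a linear recursion with multipliers $1-\zeta\lambda\lambda'$, where $\lambda$ and $\lambda'$ are eigenvalues of $L+\mu P$ and of $(2I+Z)/3$. As $\mu\to0$, the argument of one such product tends to $\pi/2-\pi/N+\pi/6>\pi/2$. For small $\mu$, the mean recursion is therefore unstable for every $\zeta$.

In contrast, omitting the entry of smallest magnitude and replacing it with zero is a nearest-neighbor quantizer with the same $\varepsilon=1/\sqrt3$. By Theorem 3, it can be stabilized on every ring.

## VIII. Conclusion

The bias that ACTC tolerates is determined by the irreversibility of the combination matrix and, in the worst case over the weights, by the longest cycle of the graph. Beyond that level, bounds on the size of the compression error cannot certify stability, whereas the nearest-neighbor rule still does.

Three points remain open. We do not decide the boundary case $\varepsilon^2+r(A)^2=1$. The operators in Theorem 1(ii), unlike the one in Theorem 2(ii), depend on $(\zeta,\mu)$ and need dimension $2N$, so a particular network may tolerate more in low dimension. Finally, we do not know whether the exponential dependence on $c$ in (16) is necessary.

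## Appendix A: Proof of Lemma 1

Since $\pi^\top L=0$, we have $\bar d_i=-\mu\nabla J(\bar q_i)$. Strong convexity gives $\mu\nu|\bar q_i-w^\star|\le\|d_i\|$. By (1),
$$\gamma\|\check q_i\|\le\|Lq_i\|\le\|d_i\|+\mu\|G(\mathbb 1(w^\star)^\top)\|+\mu\eta|\bar q_i-w^\star|\le C(\|d_i\|+\mu). \tag{18}$$
From (2),
$$y_i=-\mu s_i-\mu\big[G(Pq_{i-1})-G(\mathbb 1\bar q_{i-1}^\top)\big].$$
The bracket has norm at most $\eta\|\check q_{i-1}\|$, so (6) follows from (18).

Relation (7) holds with $\xi_i=-\mu[G(\mathbb 1\bar q_i^\top)-G(\mathbb 1\bar q_{i-1}^\top)]$, because $\bar q_i-\bar q_{i-1}=\zeta\bar u_i$. Relation (8) is the quadratic upper bound for the $\eta$-smooth function $J$, multiplied by $\mu$.

Finally, strong convexity gives
$$\tfrac12\mu\nu|\bar q_i-w^\star|^2\le f_i\le\frac{|\bar d_i|^2}{2\mu\nu}.$$
Together with $\|\widetilde w_i\|^2\le|\bar q_i-w^\star|^2+\|\check q_i\|^2$ and (18), this proves (9). ∎

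## Appendix B: Proof of Lemma 2

We first record an elementary fact. Suppose that $C_0\ge1$ and that a nonnegative sequence satisfies
$$W_n+\mu\sum_{i=m}^nW_i\le C_0\big(W_m+(n-m)b\big)\quad\text{for all }m<n. \tag{19}$$
Let $T=\lceil2C_0^2/\mu\rceil$. For each $j\in[m,m+T]$ we have $W_{m+T}\le C_0(W_j+Tb)$. Averaging over $j$ and using (19) again gives
$$W_{m+T}\le \tfrac12W_m+(C_0+1)Tb .$$
Iterating, and using (19) between multiples of $T$, we obtain
$$W_i\le C'\big(e^{-\mu i/C'}W_0+b/\mu\big), \tag{20}$$
where $C'$ depends only on $C_0$.

Now set $X_i=\mathbb E\|d_i\|^2$ and $W_i=\mathbb Ef_i+X_i$. These are finite by induction. From (4), (6) and (7),
$$X_{i-1}\le2\mathbb E\|\delta_i\|^2+2\mathbb E\|y_i\|^2,\qquad X_n\le C\big(X_{n-1}+\mathbb E\|\delta_n\|^2\big).$$
Combine these with (10) and bound $y_i$ by (6). For small $\mu$, the term $C\mu^2\sum X_{i-1}$ is absorbed on the left. Thus, for some $C_1\ge1$,
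$$W_n+\sum_{i=m}^nX_i\le C_1\Big(W_m+\sum_{i=m+1}^n\big(\mu^2\mathbb E\|s_i\|^2+\mu^4\big)\Big). \tag{21}$$
Assumption 3 and (9) give
$$\mu^2\mathbb E\|s_i\|^2\le C\beta^2(X_{i-1}+\mu^4)+\mu^2\sigma^2. \tag{22}$$
For small $\beta$, the terms in $X_{i-1}$ are again absorbed. Since $\mu W_i\le CX_i$ by (9), we obtain (19) with $b=\mu^2(\sigma^2+\mu^2)$. The claim follows from (20) and $\mathbb E\|\widetilde w_i\|^2\le C(W_i/\mu+\mu^2)$. ∎

## Appendix C: Proof of Lemma 3

We start with an auxiliary lemma, which is also used in Appendix D.

**Lemma 4 (Certificates).** Let $0<\varepsilon\le1$. Let $Y$ be symmetric and $D\ge0$ diagonal, not both zero. Then
$$2x^\top Yv\le\|v+Lx\|_D^2-\varepsilon^2\|Lx\|_D^2\quad\text{for all }x,v\in\mathbb R^N \tag{23}$$
holds if and only if $D$ is positive definite and $(D,D^{-1}Y)$ is $\sqrt{1-\varepsilon^2}$-admissible.

*Proof:* Suppose that (23) holds and $D_{kk}=0$. The right side does not depend on $v_k$, so the $k$-th column and row of $Y$ vanish. Taking $x$ to be the $k$-th basis vector and $v=-Lx$ then gives $\|Lx\|_D=0$. Hence $D_{\ell\ell}=0$ whenever $a_{k\ell}>0$. Strong connectivity forces $D=0$ and $Y=0$, a contradiction.

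For positive definite $D$ and $S=D^{-1}Y$, the right side of (23) minus the left side equals
$$\|v+(L-S)x\|_D^2+(1-\varepsilon^2)\|Lx\|_D^2-\|(L-S)x\|_D^2 .$$
Minimizing over $v$ proves the equivalence. ∎

*Part (a).* Let $Lv=\lambda v$, and let $(D,S)$ be $\varrho$-admissible. Since $\langle v,Sv\rangle_D$ is real,
$$|\operatorname{Im}\lambda|\,\|v\|_D^2=|\operatorname{Im}\langle v,(L-S)v\rangle_D|\le\varrho|\lambda|\,\|v\|_D^2 .$$

*Part (b).* On the subspace $\{\bar x=0\}$, with the inner product $\langle\cdot,\cdot\rangle$, write the polar decomposition $L=UH$, with $U$ orthogonal and $H$ positive definite. If $Uv=e^{\jmath\vartheta}v$, then $\langle v,Lv\rangle=e^{\jmath\vartheta}\langle v,Hv\rangle$, so $|\vartheta|\le\varphi$. Since $U$ is normal,
$$\|U-(\cos\varphi)I\|^2\le\max_{|\vartheta|\le\varphi}\big(1-2\cos\varphi\cos\vartheta+\cos^2\varphi\big)=\sin^2\varphi .$$
Set $S=(\cos\varphi)H$ on this subspace and $S\mathbb 1=0$. Then $\Pi S$ is symmetric and $\|S\|\le2\cos\varphi$. Moreover,
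$$\|(L-S)x\|\le\sin\varphi\,\|H\check x\|=\sin\varphi\,\|Lx\| .$$

*Part (c).* We have $\langle v,Lv\rangle=\sum_{k,\ell}\pi_ka_{\ell k}\,v_k^*(v_k-v_\ell)$. The numbers $\pi_ka_{\ell k}$ form a circulation, because the total flows into and out of node $k$ both equal $\pi_k$. A circulation is a nonnegative combination of simple cycles, as one sees by repeatedly subtracting a cycle contained in its support.

Self-loops contribute zero. By the discrete Fourier transform, a cycle of length $n\le c$ contributes a nonnegative combination of the numbers $1-e^{2\pi\jmath m/n}$ with $1\le m<n$. Their arguments have modulus at most $\pi/2-\pi/n\le\pi/2-\pi/c$. The claim follows because this sector is a convex cone.

*Part (d).* If $A$ is reversible, then $(\Pi,L)$ is $0$-admissible. Conversely, let $r(A)=0$. Lemma 4 gives solutions $(Y,D)$ of (23) for values of $\varepsilon$ tending to one. Scale them to unit Euclidean norm and pass to a convergent subsequence. The limit solves (23) with $\varepsilon=1$, so $D$ is positive definite and $DL=Y$ is symmetric. Then $DP$ is symmetric, whence $AD\mathbb 1=D\mathbb 1$ and $D\propto\Pi$. This is reversibility. ∎

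## Appendix D: Proof of Theorem 1

### 1) Stability

By (11), $S\mathbb 1=0$. Along $x(t)=e^{-tL}x$,
$$\frac{d}{dt}\langle x(t),Sx(t)\rangle_D=-2\langle Sx(t),Lx(t)\rangle_D\le-2(1-\varrho)\|Lx(t)\|_D^2\le0 .$$
By (1), $x(t)$ tends to a consensus state, where the form vanishes. Therefore $\langle x,Sx\rangle_D\ge0$ for all $x$.

Let $\kappa=1/(\pi^\top D^{-1}\pi)$. For a network variable $d$, define $d^\perp=\kappa D^{-1}\pi\,\bar d^\top$ and $d^\parallel=d-d^\perp$. Then, for every $u$,
$$\langle d^\perp,u\rangle_D=\kappa\,\bar d\cdot\bar u. \tag{24}$$
The variable $d^\parallel$ has zero centroid, so it is $D$-orthogonal to $d^\perp$. Let $Rd$ be the zero-centroid solution of $L(Rd)=d^\parallel$, and note that $RLu=\check u$. Put $Bd=SRd+d^\perp$. By (11),
$$\|Bd-d\|_D=\|(S-L)Rd\|_D\le\varrho\|d^\parallel\|_D\le\varrho\|d\|_D. \tag{25}$$

Consider
$$V_i=\tfrac12\langle Rd_i,SRd_i\rangle_D+\kappa f_i ,$$
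which satisfies $\kappa f_i\le V_i\le C(f_i+\|d_i\|^2)$. From (7), (8) and (24),
$$V_i\le V_{i-1}-\zeta\langle Bd_{i-1},u_i\rangle_D+\tfrac12\zeta^2\|S\|_D\|u_i\|_D^2+C\mu\big(\|d_{i-1}\|^2+\|u_i\|^2\big). \tag{26}$$
Let $v_i$ be the conditional mean of $u_i$ given the past and the current gradients. Since $D$ is diagonal, (3) gives $\|v_i-\delta_i\|_D\le\varepsilon\|\delta_i\|_D$. Apply the identity
$$2\langle a,b\rangle_D=\|a+b-\delta\|_D^2+\|\delta\|_D^2-\|a-\delta\|_D^2-\|b-\delta\|_D^2$$
with $a=B\delta_i$, $b=v_i$ and $\delta=\delta_i$. By (25),
$$2\langle B\delta_i,v_i\rangle_D\ge(1-\varrho^2-\varepsilon^2)\|\delta_i\|_D^2 .$$
Substitute $d_{i-1}=\delta_i-y_i$ in (26), take expectations, and use (4):
$$\mathbb EV_i\le\mathbb EV_{i-1}-\alpha\,\mathbb E\|\delta_i\|_D^2+C\,\mathbb E\big[\|y_i\|\,\|\delta_i\|\big]+C\mu\,\mathbb E\big[\|\delta_i\|^2+\|y_i\|^2\big].$$
Here
$$\alpha=\frac\zeta2\Big[1-\varrho^2-\varepsilon^2-\zeta\|S\|_D\big((1+\varepsilon)^2+\omega\big)\Big]$$
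is positive by (12). For small $\mu$, Young's inequality gives
$$\mathbb EV_i\le\mathbb EV_{i-1}-\frac\alpha2\,\mathbb E\|\delta_i\|_D^2+C\,\mathbb E\|y_i\|^2 .$$
Summing over $i$ yields (10), and Lemma 2 proves part (i).

### 2) Instability

It suffices to treat $M=2N$, since further coordinates can be set to zero. For the stated costs, $\delta_i=-Fq_{i-1}$ with $F=L+\mu P$. Fix $\tau\in(0,1)$, $\zeta\in(0,1]$ and $\mu\le\tau$, and put $\rho=1+\zeta\tau$.

Call a nonzero pair of $N\times2N$ matrices $(x,e)$ a *seed* if, with $x'=x+\zeta(e-Fx)$,
$$x'(x')^\top=\rho\,xx^\top,\qquad|e_k|\le\varepsilon|(Fx)_k|\quad\text{for all }k. \tag{27}$$

*A seed gives a divergent trajectory.* By the first relation in (27), $x'=\sqrt\rho\,xO$ for some orthogonal matrix $O$. Set $q_i=\rho^{i/2}xO^i$. Then
$$q_{i+1}=q_i+\zeta\big(-Fq_i+\rho^{i/2}eO^i\big).$$
If $(Fx)_k=0$, then $e_k=0$, and we take $Q_k$ to be the identity. Otherwise, the inputs $-(Fq_i)_k$ have distinct norms. Define $Q_k$ by adding the $k$-th row of $\rho^{i/2}eO^i$ at the $i$-th of these inputs, and as the identity elsewhere.

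These maps have relative error at most $\varepsilon$. They generate the trajectory $q_i$, along which $\|w_i\|^2=\rho^i\|Px\|^2$.

If $Px$ were zero, we would have $Fx=x$ and $|x'_k|\le(1-\zeta+\zeta\varepsilon)|x_k|\le|x_k|$. Then (27) would force $x=0$ and $e=0$. Thus $Px\ne0$, as required.

*Absence of a seed gives a quadratic inequality.* The quantities
$$x'(x')^\top-\rho\,xx^\top\qquad\text{and}\qquad\big(\varepsilon^2|(Fx)_k|^2-|e_k|^2\big)_{k=1}^N$$
are linear functions of the Gram matrix of the $2N$ rows of $x$ and $e$. Because $M=2N$, every positive semidefinite $2N\times2N$ matrix is such a Gram matrix. The image of those with unit trace is convex and compact.

If there is no seed, this image is disjoint from the closed cone $\{0\}\times\mathbb R_+^N$. Strict separation then provides a symmetric $Y$ and a diagonal $D\ge0$ such that, for all vectors $x,e\in\mathbb R^N$ not both zero,
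$$\zeta^{-1}\big[(x')^\top Yx'-\rho\,x^\top Yx\big]+\varepsilon^2\|Fx\|_D^2-\|e\|_D^2<0. \tag{28}$$
In particular, $(Y,D)\ne0$.

The matrix $T=I-\zeta F$ is nonnegative with row sums at most one, so its powers are bounded. Iterating (28) with $e=0$ gives
$$x^\top Yx\ge\rho^{-n}(T^nx)^\top Y(T^nx)\to0 .$$
Hence $Y\ge0$. Put $v=e-Fx$ in (28) and drop the nonnegative term $\zeta v^\top Yv$:
$$2x^\top Yv-\tau\,x^\top Yx\le\|v+Fx\|_D^2-\varepsilon^2\|Fx\|_D^2\quad\text{for all }x,v. \tag{29}$$

*Conclusion.* Suppose that part (ii) fails. Then, along a sequence $\tau\to0$, there are $\zeta$ and $\mu\le\tau$ with no seed. Scale the corresponding pairs $(Y,D)$ to unit Euclidean norm and pass to a convergent subsequence. Since $F\to L$, inequality (29) tends to (23).

The hypothesis forces $\varepsilon>0$, because $r(A)\le1$. Lemma 4 therefore gives $r(A)^2\le1-\varepsilon^2$, a contradiction. Formula (13) follows from parts (i) and (ii). ∎

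## Appendix E: Proof of Theorem 2

Parts (b) and (c) of Lemma 3 give a $\cos(\pi/c)$-admissible pair $(\Pi,S)$ with $\|S\|\le2\sin(\pi/c)$. Theorem 1(i) then proves part (i), and shows that $\varepsilon^\star(A)\ge\sin(\pi/c)$.

Next, let $A_1$ be any left-stochastic matrix with graph $\mathcal G$. Obtain $A_0$ from it by making each agent on a fixed longest cycle put all its weight on its predecessor in that cycle. Up to a relabeling, $A_0$ is block triangular with a cyclic permutation block. Hence $1-e^{-2\pi\jmath/c}$ is an eigenvalue of $I-A_0^\top$.

For $t\in(0,1]$, the matrix $A_t=(1-t)A_0+tA_1$ has graph exactly $\mathcal G$. By continuity, $I-A_t^\top$ has an eigenvalue $\lambda_t\to1-e^{-2\pi\jmath/c}$ as $t\to0$, and the argument of $\lambda_t$ tends to $\pi/2-\pi/c$. Lemma 3(a) and the preceding bound give $r(A_t)\to\cos(\pi/c)$. With (13), this proves (14).

For part (ii), let $\vartheta=\arcsin\varepsilon>\pi/c$. Identify $\mathbb R^2$ with $\mathbb C$ and set $Q(x)=\cos\vartheta\,e^{\jmath\vartheta}x$, so that $|Q(x)-x|=\varepsilon|x|$. Choose $A=A_t$ with $t$ so small that $\lambda=\lambda_t$ satisfies $\operatorname{Re}(e^{\jmath\vartheta}\lambda)<0$.

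Start from a corresponding eigenvector $q_0$. Each iteration multiplies the state by
$$1-\zeta\cos\vartheta\,e^{\jmath\vartheta}\big(\lambda+\mu(1-\lambda)\big).$$
For small $\mu$, this number has real part greater than one for every $\zeta>0$. Since $w_i=(1-\lambda)q_i$ and $\lambda\ne1$, the iterates diverge. ∎

## Appendix F: Proof of Theorem 3

The main step is a deterministic inequality. It says that the centroid of the quantized innovations is aligned, on average, with the centroid of the innovations.

**Lemma 5 (Alignment).** Assume (15) and (16). Let $\delta_1,\dots,\delta_n$ be arbitrary network variables, and let $u_{k,i}=Q_k(\delta_{k,i})$. Set $\delta_0=u_0=0$ and $p_i=\delta_i-\delta_{i-1}+\zeta Lu_{i-1}$. Then
$$\sum_{i=1}^n\bar\delta_i\cdot\bar u_i\ge\frac{1-\varepsilon}2\sum_{i=1}^n\|\delta_i\|^2-\frac3{\zeta^4}\sum_{i=1}^n\|p_i\|^2. \tag{30}$$

*Proof:* Let $\Delta^2=\sum\|\delta_i\|^2$, which we may assume positive. Then $\sum\|u_i\|^2\le4\Delta^2$, and the left side of (30) is at least $-2\Delta^2$. We may therefore assume that
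$$\sum\|p_i\|^2\le\zeta^4\Delta^2 .$$
Extend $\delta,u,p$ by zero outside $\{1,\dots,n\}$. Write $u(z)=\sum_iu_iz^i$, and likewise for other sequences. Below, $\int$ denotes the average over the circle $|z|=1$.

*Step 1: cyclic monotonicity.* The function
$$\Phi_k(x)=\max_{v\in\mathcal C_k}\big(v\cdot x-\tfrac12|v|^2\big)=\tfrac12\big(|x|^2-|x-Q_k(x)|^2\big)$$
is nonnegative, vanishes at zero, and satisfies $\Phi_k(x)-\Phi_k(x')\le Q_k(x)\cdot(x-x')$. Weighting by $\pi_k$ and telescoping gives, for every $\ell\ge1$,
$$\sum_{i=1}^n\langle u_i,\delta_i-\delta_{i-\ell}\rangle\ge0. \tag{31}$$
Let
$$b(z)=1-(1-\zeta)z,\qquad h(z)=b(z)^{-1/c}=\sum_{j\ge0}h_jz^j .$$
The coefficients are positive and decrease to zero, since $h_0=1$ and $h_j/h_{j-1}=(1-\zeta)(j-1+1/c)/j$. Summation by parts gives
$$\sum_{j\ge0}h_j(\delta_{i-j}-\delta_{i-j-1})=\sum_{\ell\ge1}(h_{\ell-1}-h_\ell)(\delta_i-\delta_{i-\ell}).$$
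Pair this identity with $u_i$ and sum over $1\le i\le n$. The result is nonnegative by (31).

For all $i\le n$ we have $\delta_i-\delta_{i-1}=p_i-\zeta Lu_{i-1}$. Also, $|h|\le1/\zeta$ on the circle. Parseval's identity therefore gives
$$\operatorname{Re}\int z\,h\,\langle u(z),Lu(z)\rangle\le\frac1\zeta\operatorname{Re}\int h\,\langle u(z),p(z)\rangle\le2\Delta^2. \tag{32}$$

*Step 2: the outputs nearly agree at low frequencies.* On the circle, $\zeta\le|b|\le2$ and $|1-z|\le|b|+\zeta\le2|b|$. Hence $|(1-z)h|\le4$. Since $\|L\|\le2$, removing the factor $z$ from (32) costs at most $32\Delta^2$:
$$\operatorname{Re}\int h\,\langle u(z),Lu(z)\rangle\le34\Delta^2 .$$
Since $\operatorname{Re}b>0$, we have $|\arg h|\le\pi/(2c)$. By Lemma 3(c), applied columnwise, the argument of the integrand has modulus at most $\pi/2-\pi/(2c)$. Its real part is thus at least $\sin(\pi/(2c))\ge1/c$ times its modulus. By (1),
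$$\int|h|\,\|\check u(z)\|^2\le\frac{34\,c}\gamma\Delta^2. \tag{33}$$

*Step 3: the inputs vary slowly.* We have
$$\sum_{i=1}^n\|\delta_i-\delta_{i-1}\|^2\le(4\zeta+\zeta^2)^2\Delta^2\le25\zeta^2\Delta^2 .$$
The final jump is controlled by
$$\|\delta_n\|^2\le\sum_{i=1}^n\|\delta_i-\delta_{i-1}\|\big(\|\delta_i\|+\|\delta_{i-1}\|\big)\le10\zeta\Delta^2 .$$
Therefore $\int|1-z|^2\|\delta(z)\|^2\le35\zeta\Delta^2$. Since $|b|\le|1-z|+\zeta$, it follows that $\int|b|^2\|\delta(z)\|^2\le49\zeta\Delta^2$. Jensen's inequality for the probability density $\|\delta(z)\|^2/\Delta^2$ gives
$$\int|h|^{-1}\|\delta(z)\|^2\le(49\zeta)^{1/(2c)}\Delta^2. \tag{34}$$

*Step 4.* By the Cauchy–Schwarz inequality, (33), (34) and (16),
$$\sum_i\langle\check u_i,\delta_i\rangle\le\Big[\frac{34\,c}\gamma(49\zeta)^{1/(2c)}\Big]^{1/2}\Delta^2\le\frac{1-\varepsilon}2\Delta^2 .$$
On the other hand, (15) gives $\sum_i\langle u_i,\delta_i\rangle\ge(1-\varepsilon)\Delta^2$. Subtracting proves (30). ∎

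To prove the theorem, apply Lemma 5 to the segment $\delta_{m+1},\dots,\delta_n$ of a trajectory. By (6) and (7), the first residual is $p_{m+1}=d_m+y_{m+1}$, and the later ones are $p_i=\xi_{i-1}+y_i-y_{i-1}$. With all sums taken over $m<i\le n$,
$$\sum\|p_i\|^2\le C\Big(\|d_m\|^2+\sum\|y_i\|^2+\mu^2\sum\|\delta_i\|^2\Big).$$
Summing (8), with $\bar d_{i-1}=\bar\delta_i-\bar y_i$, gives
$$f_n\le f_m-\zeta\sum\bar\delta_i\cdot\bar u_i+C\sum\|y_i\|\,\|\delta_i\|+C\mu\sum\|\delta_i\|^2 .$$
Insert (30) and use Young's inequality. For small $\mu$,
$$f_n+\frac{\zeta(1-\varepsilon)}4\sum\|\delta_i\|^2\le f_m+C\|d_m\|^2+C\sum\|y_i\|^2 .$$
Taking expectations gives (10), and Lemma 2 completes the proof. ∎

## Appendix G: Proof of Theorem 4

The proofs of Lemma 1, (10) and (21) used no property of the gradient error other than its finite second moment. They therefore apply with $s_i$ replaced by $s_i'=g_i^{\rm av}-G(w_{i-1})$, with constants independent of $\Lambda$. Take $\Lambda\ge1$, and $\mu$ so small that $\theta\le1$.

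Let $e_i=g_i^{\rm av}-G(w_i)$, $Z_i=\mu^2\mathbb E\|e_i\|^2$ and $b_i=\mu^2\theta^2\mathbb E\|s_i\|^2$. Since $s_i'=(1-\theta)e_{i-1}+\theta s_i$ and $s_i$ is conditionally centered,
$$\mu^2\mathbb E\|s_i'\|^2=(1-\theta)^2Z_{i-1}+b_i .$$
Moreover, $\|e_i-s_i'\|\le\eta\|u_i\|$, and (4) and (6) give
$$\mathbb E\|u_i\|^2\le C(X_{i-1}+Z_{i-1}+b_i+\mu^4).$$
Using $\|e_i\|^2\le(1+\theta)\|s_i'\|^2+(2/\theta)\eta^2\|u_i\|^2$, we obtain
$$\frac{Z_i}\theta\le\frac{Z_{i-1}}\theta-Z_{i-1}+\frac{2b_i}\theta+\frac{C_2}{\Lambda^2}\big(X_{i-1}+Z_{i-1}+b_i+\mu^4\big), \tag{35}$$
with $C_2$ independent of $\Lambda$.

Fix $\Lambda$ with $\Lambda^2\ge8C_1C_2$. Multiply (35) by $4C_1$, sum over $m<i\le n$, and add (21). With $W_i'=W_i+Z_i/\theta$, this yields
$$W_n'+\frac12\sum_{i=m}^nX_i+\sum_{i=m}^{n-1}Z_i\le C\Big(W_m'+\sum_{i=m+1}^n\big(b_i/\theta+\mu^4\big)\Big).$$

From here on, constants may also depend on $\Lambda$, $\beta$ and $\sigma$. By (22), $b_i/\theta\le C(\mu X_{i-1}+\mu^3)$, and the first term is absorbed on the left for small $\mu$. Since $\mu W_i'\le C(X_i+Z_i)$ and $Z_n\le W_n'$, the sequence $W'$ satisfies (19) with $b=\mu^3$.

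By (20), $W_i'\le C(e^{-\mu i/C}W_0'+\mu^2)$. The theorem follows from (9). ∎

## References

[1] M. Carpentiero, V. Matta, and A. H. Sayed, "Distributed adaptive learning under communication constraints," arXiv:2112.02129, 2021.

[2] M. Carpentiero, V. Matta, and A. H. Sayed, "Compressed regression over adaptive networks," arXiv:2304.03638, 2023.

[3] H. Tang, S. Gan, C. Zhang, T. Zhang, and J. Liu, "Communication compression for decentralized training," in *Proc. NeurIPS*, 2018.

[4] A. Beznosikov, S. Horváth, P. Richtárik, and M. Safaryan, "On biased compression for distributed learning," *J. Mach. Learn. Res.*, vol. 24, 2023.

[5] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051, 2020.

[6] A. Koloskova, S. U. Stich, and M. Jaggi, "Decentralized stochastic optimization and gossip algorithms with compressed communication," in *Proc. ICML*, 2019.

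[7] H. Taheri, A. Mokhtari, H. Hassani, and R. Pedarsani, "Quantized decentralized stochastic learning over directed graphs," in *Proc. ICML*, 2020.

[8] M. T. Toghani and C. A. Uribe, "On arbitrary compression for decentralized consensus and stochastic optimization over directed networks," arXiv:2204.08160, 2022.

[9] R. Nassif, S. Vlaski, M. Carpentiero, V. Matta, and A. H. Sayed, "Differential error feedback for communication-efficient decentralized learning," arXiv:2406.18418, 2024.

[10] S. A. Alghunaim and K. Yuan, "CED-EF: Compressed exact diffusion with error feedback for multi-agent learning," arXiv:2608.23013, 2026.

[11] M. Pavone and E. Frazzoli, "Decentralized policies for geometric pattern formation and path coverage," *J. Dyn. Syst. Meas. Control*, vol. 129, 2007.

[12] W. Ren, "Collective motion from consensus with Cartesian coordinate coupling," *IEEE Trans. Autom. Control*, vol. 54, 2009.

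[13] L. Qiu, D. Wang, X. Mao, and W. Chen, "On the phases of a semi-sectorial matrix," arXiv:2205.07607, 2022.

[14] D. Wang, W. Chen, and L. Qiu, "Synchronization of diverse agents via phase analysis," arXiv:2211.04261, 2022.

[15] J. Wei, X. Yi, H. Sandberg, and K. H. Johansson, "Nonlinear consensus protocols with applications to quantized communication and actuation," *IEEE Trans. Control Netw. Syst.*, vol. 6, 2019.

[16] R. B. Kellogg and A. B. Stephens, "Complex eigenvalues of a non-negative matrix with a specified graph," *Linear Algebra Appl.*, vol. 20, 1978.

[17] T. Komorowski, C. Landim, and S. Olla, *Fluctuations in Markov Processes*. Springer, 2012.

[18] A. Horn and R. Steinberg, "Eigenvalues of the unitary part of a matrix," *Pacific J. Math.*, vol. 9, 1959.

[19] J. S. Shamma, "Robust stability with time-varying structured uncertainty," *IEEE Trans. Autom. Control*, vol. 39, 1994.

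[20] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[21] I. Fatkhullin, A. Tyurin, and P. Richtárik, "Momentum provably improves error feedback!" in *Proc. NeurIPS*, 2023.

[22] L. Condat, K. Yi, and P. Richtárik, "EF-BV: A unified theory of error feedback and variance reduction mechanisms for biased and unbiased compression in distributed optimization," in *Proc. NeurIPS*, 2022.
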